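# On the Entanglement Cost of Exponential Savings in One-Way Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared entanglement can shorten the message in a one-way communication protocol exponentially. We show that, for partial Boolean functions, no computable function of the input length bounds the entanglement needed for such a saving.

For every computable $\mathcal E$ and all large $c$, we construct a partial Boolean function on inputs of length $n=2^{c^5}$ with two properties. It has a bounded-error one-way protocol that uses $c$ classical bits and a finite-dimensional shared state. Every bounded-error one-way protocol with at most $\mathcal E(n)$ qubits of entanglement sends $\Omega(2^c/c)$ qubits. The gap is within a factor $O(c)$ of the largest possible.

The construction also shows that the one-way entanglement-assisted complexity of partial functions is undecidable, even under the promise of an exponential gap. It separates commuting-operator entanglement from finite-dimensional entanglement exponentially in the same model. Finally, it gives ensembles for which the entanglement cost of low-communication visible compression has no computable bound in terms of the number of states.

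## 1 Introduction

### 1.1 One-way communication with shared entanglement

Alice holds $x\in\{0,1\}^n$, Bob holds $y\in\{0,1\}^n$, and Bob must output a bit $f(x,y)$ after receiving one message from Alice. The function $f$ may be *partial*, in which case nothing is required outside its domain. If the parties share random bits, Newman's theorem [18] says that $O(\log n)$ of them suffice, with the same communication and slightly larger error. We ask how large a shared *entangled* state has to be.

Jain, Radhakrishnan, and Sen [14] showed that the shared state cannot in general be replaced by a much smaller one while the local operations are kept fixed. Bab Hadiashar and Nayak [4] allowed the operations to change, provided that Bob ends up with approximately the same state. This task is *visible compression*. They found ensembles of $m$-dimensional states with constant information content for which communication and entanglement together must be at least $\log m-O(1)$.

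Two possibilities remain. A protocol for a Boolean function need not reproduce the states of any other protocol, so it might avoid these obstructions. Also, the lower bound in Ref. [4] is at most the length of Alice's input, so a larger supply of entanglement might always be enough. For instance, $2^n$ shared qubits might give the optimal communication up to a polynomial loss. We rule out every statement of this kind for one-way protocols and partial functions.

### 1.2 Entanglement cost of Boolean functions

Unless stated otherwise, protocols have error at most $1/3$ and shared states are finite dimensional. The constant $\alpha>0$ below is universal.

**Theorem 1.1.** *Let $\mathcal E:\mathbb N\to\mathbb N$ be computable. For every sufficiently large $c$ there is a partial Boolean function on inputs of length $n=2^{c^5}$, whose table is computable from $c$, such that*

*(i) it has a one-way protocol with shared entanglement that sends $c$ classical bits and has error at most $1/10$; and*

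*(ii) every one-way protocol for it with entanglement cost at most $\mathcal E(n)$ sends at least $\alpha 2^c/c$ qubits, even with unlimited shared randomness.*

Shi and Zhu [19] showed that shared entanglement saves at most an exponential amount of communication. In the sharper form given in Ref. [2], a protocol as in (i) can be replaced by one with $O(2^c)$ classical bits and shared randomness. So for our functions, quantum messages and $\mathcal E(n)$ qubits of entanglement improve on this generic classical simulation by at most a factor $O(c)$. The bound in (ii) also exceeds every polynomial in $c+\log n$.

We derive Theorem 1.1 from a reduction.

**Theorem 1.2.** *There are a constant $c_0$ and an algorithm that, given a Turing machine $\mathsf M$ and an integer $c\ge c_0$, outputs the table of a partial Boolean function $f_{\mathsf M,c}$ with input length at most $2^{\mathrm{poly}(|\mathsf M|)\,c^4}$, such that*

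*(i) if $\mathsf M$ halts, then $f_{\mathsf M,c}$ has a one-way protocol with shared entanglement that sends $c$ classical bits and has error at most $1/10$; and*

*(ii) if $\mathsf M$ does not halt, then every one-way protocol for $f_{\mathsf M,c}$ sends at least $\alpha2^c/c$ qubits, whatever the shared state.*

We start from the games of Ji, Natarajan, Vidick, Wright, and Yuen [15]. Our function hides a bit behind $2^{c-1}$ independent instances of a repeated game. Bob's input singles out one instance, and Alice does not know which. If the game can be won, a single message of $c$ bits serves all his possible choices.

The construction borrows from probabilistically checkable proofs. Summing instances, with a different player distinguished in each, is Chan's direct sum technique [7]. Decoding answers from the Fourier coefficients of noisy tables is due to Håstad [12], and was carried out against entangled provers by Taller and Vidick [20]. To keep the inputs short we use the low-degree long code [5, 9].

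For the lower bound we apply the measurements for all of Bob's choices in sequence, as in Aaronson's analysis of quantum advice [1]. We show that without the message, each succeeds about half the time. The difficulty is that the measurements do not commute, and a product of several of them can depend on a question that is hidden from each one. We deal with this in two steps.

- We order the measurements so that the history always splits into fewer than $c$ blocks, each independent of the hidden question. Håstad and Wigderson [13] group the queries of a classical test in a similar spirit.
- We remove the dependence between the blocks by a sequence of random restrictions and polynomial extrapolations. This is Lemma 3.3, our main technical tool. Its loss depends only on the number of blocks.

### 1.3 Implications and related work

Anselm, Kundu, Lalonde, and Nayak [2] recently gave a total function with an $O(\log n)$-bit entanglement-assisted one-way protocol whose unassisted one-way quantum complexity is exponentially larger. Since Alice could send the shared state along with her message, such a separation gives a lower bound on entanglement. A bound obtained in this way is at most $n$. Theorem 1.1 retains an exponential gap against any computable amount of entanglement. On the other hand, our function is partial and has longer inputs.

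Arunachalam and Girish [3] proved trade-offs between entanglement and communication for partial functions in other models. Nonlocal games give separations for relations in which both parties produce outputs [11], and Ref. [15] shows that the entanglement needed for a game has no computable bound. That statement does not by itself say anything about Boolean functions, because Alice's answer has to reach Bob, and a message of that length may suffice to cheat in the game.

Theorem 1.2 has three further consequences.

- For each fixed large $c$, no algorithm can tell partial functions with one-way entanglement-assisted complexity at most $c$ from those with complexity at least $\alpha2^c/c$.
- The entanglement needed for visible compression with little communication has no computable bound in terms of the *number* of states (Corollary 3.5). This complements the bounds in terms of their *dimension* in Ref. [4], which Kundu and Lalonde [16] sharpened for flat states.
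- Commuting-operator entanglement can be exponentially more useful than any finite-dimensional entanglement for computing a partial function with one message and bounded error (Corollary 3.6).

**Organization.** Section 2 fixes notation and states the results that we use. Section 3 contains the construction, its analysis, and the applications. Two preparatory propositions are proved in the appendix.

## 2 Preliminaries

### 2.1 Mathematical notation and background

Logarithms are to base 2, and $[p]=\{1,\dots,p\}$. A *tracial algebra* is a finite-dimensional $*$-algebra $\mathcal M$ of matrices with a faithful tracial state $\tau$. We write $\|A\|$ for the operator norm. For a possibly random $A\in\mathcal M$ we write $\|A\|_\nu=(\mathbb E\,\tau(|A|^\nu))^{1/\nu}$. These norms satisfy Hölder's inequality.

Let $\Omega=\mathbb F_2^N$. For $d<N$, let $\mathcal P_d$ be the space of polynomial functions $\Omega\to\mathbb F_2$ of degree at most $d$. Its dual code is $\mathcal P_{N-d-1}$. The values of a uniformly random element of $\mathcal P_d$ at fewer than $2^{d+1}$ distinct points are independent and uniform. The indicator $1_S$ of an affine subspace $S$ of codimension $d$ lies in $\mathcal P_d$.

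**Theorem 2.1** ([6], Theorem 1). *There is a constant $\epsilon_1\in(0,1]$ with the following property. If $\gamma:\Omega\to\mathbb F_2$ is at Hamming distance $\Delta$ from $\mathcal P_{N-d-1}$, and $S$ is a uniformly random affine subspace of codimension $d$, then*
$$\Pr\Big[\sum_{a\in S}\gamma(a)=1\Big]\ \ge\ \min\{\Delta2^{-d-1},\epsilon_1\}.$$

Let $V$ be a finite vector space over $\mathbb F_2$. The characters of the group of linear maps $Z:V\to\mathcal P_d$ are
$$\chi_\gamma(Z)=(-1)^{\sum_{a\in\Omega}Z(\gamma(a))(a)},\qquad \gamma:\Omega\to V .$$
Let $|\gamma|$ be the size of the support of $\gamma$. The character $\chi_\gamma$ is nontrivial when $0<|\gamma|<2^{d+1}$. The *weight* of a character is the least $|\gamma|$ among its representations. For an $\mathcal M$-valued function $A$ of $Z$, we write $\widehat A(\gamma)=\mathbb E_Z\,A(Z)\chi_\gamma(Z)$, and $A^{\le K}$ for the part of the Fourier expansion of weight at most $K$. When $V=\mathbb F_2$, we identify $Z$ with a polynomial and $\gamma$ with a subset of $\Omega$.

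We need two consequences of Lagrange interpolation.

**Proposition 2.2.** *(a) If $\varphi$ is a polynomial of degree at most $n$ with coefficients in a normed space, the sum of the norms of its coefficients is at most $11^n\max_{[0,1]}\|\varphi\|$.*

*(b) If the coefficients of a complex polynomial $\varphi$ have absolute sum at most 1, there is $\theta\in[1/256,1/128]$ with $|\varphi(0)|\le2|\varphi(\theta)|^{1/2}$.*

**Proof.** For (a), interpolate at $n+1$ equally spaced points. The total contribution of the basis polynomials is at most
$$\sum_{i=0}^n\frac{(2n)^n}{i!\,(n-i)!}=\frac{(4n)^n}{n!}\le11^n .$$
The same factor bounds extrapolation from an interval $[\theta,2\theta]$ to $0$.

For (b), let $X$ be the maximum of $|\varphi|$ on the stated interval. We may assume that $X>0$. Choose $n\ge0$ with $128^{-n-1}<X\le128^{-n}$. The truncation of $\varphi$ to degree $n$ is bounded by $2X$ on the interval. Hence $|\varphi(0)|\le 2\cdot11^nX\le2\sqrt X$. ∎

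### 2.2 Quantum communication protocols

In a one-way protocol the parties share a pure state that does not depend on the inputs. Alice applies a channel depending on $x$ to her share and sends the output, of $q$ qubits. Bob measures the message and his share, depending on $y$. The error is the largest probability of a wrong output over the domain of $f$.

As in Ref. [4], the *entanglement cost* is the logarithm of the Schmidt rank of the shared state. A protocol with shared randomness and entanglement cost at most $e$ is a mixture of protocols that each have entanglement cost at most $e$. By Carathéodory's theorem the mixture may be taken to be finite. It is then also a protocol with a larger shared pure state.

The next proposition lets us work with a trace. The idea of cutting the Schmidt spectrum into windows appears in the work of Coudron and Harrow [8]. The proof is in the appendix.

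**Proposition 2.3.** *Suppose that $f$ has a one-way protocol with $q$ qubits, and let $\delta\in(0,1/2)$. Then there are a tracial algebra $(\mathcal M,\tau)$, positive elements $\rho_x$ with $\tau(\rho_x)=1$, and measurements $(B_{y,0},B_{y,1})$ in $\mathcal M$, such that*
$$\log\|\rho_x\|=O\big((q+1)\log(1/\delta)\big)$$
*for all $x$, and $\tau(\rho_xB_{y,f(x,y)})\ge1-\delta$ on the domain of $f$.*

### 2.3 Projection games

A *projection game* $G$ consists of a distribution $\mu$ on question pairs $(u,v)$ and maps $\pi_{uv}:\mathbb F_2^s\to\mathbb F_2^s$. We discard questions of probability zero. Alice answers $u$ with $a$, Bob answers $v$ with $b$, and they win if $b=\pi_{uv}(a)$. We write $\mathrm{val}^*(G^t)$ for the supremum, over finite-dimensional entangled strategies, of the probability of winning $t$ independent copies.

Measurements $\{M^u_a\}$ and $\{M'^{\,v}_b\}$ in a tracial algebra define such a strategy, with outcome probabilities $\tau(M^u_aM'^{\,v}_b)$. To realize it, use a weighted direct sum of maximally entangled states and transpose Alice's operators.

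We call $G$ *perfect* if it has a finite-dimensional strategy that always wins, in which Bob also has, for each $u$, a measurement whose outcome always equals Alice's answer to $u$. The following consequence of Refs. [15, 10] is derived in the appendix.

**Proposition 2.4.** *There are a constant $\kappa\in(0,1]$ and an algorithm that maps a Turing machine $\mathsf M$ to a projection game $G$ with questions and answers of length $s=\mathrm{poly}(|\mathsf M|)$. If $\mathsf M$ halts, $G$ is perfect. Otherwise*
$$\mathrm{val}^*(G^t)\le e^{-2\kappa t}\qquad\text{for all }t\ge0. \tag{2.1}$$

Given a number of repetitions $k$, we take $N=2sk$ and
$$\Omega=(\mathbb F_2^s)^k\times\mathbb F_2^{sk}.$$
A point of $\Omega$ consists of $k$ *game coordinates* and an auxiliary string $r$. From now on $u$ and $v$ denote $k$-tuples of questions. The map $\pi=\pi_{uv}:\Omega\to\Omega$ applies the projections to the game coordinates and leaves $r$ unchanged. If $g\in\mathcal P_d$, then $g\circ\pi\in\mathcal P_{sd}$.

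## 3 The main result

### 3.1 Three useful lemmas

A *tensor* with index set $I$ is a map $T:\Omega^I\to\mathcal M$. We call it *tame* if, for every division of $I$ into row indices and column indices, the resulting block matrix has norm at most 1. In particular, $\sum_aT(a)^*T(a)\le1$ and $\sum_aT(a)T(a)^*\le1$. A tensor stays tame if we fix the value of an index, or multiply by a phase that depends on one index.

**Lemma 3.1.** *Let $T_1,\dots,T_m$ be tame, and let $Y$ be a set of indices, each of which belongs to at least two of these tensors. Then $\sum_{a_Y}T_1\cdots T_m$ is a tame tensor in the remaining indices.*

**Proof.** It suffices to treat $m=2$, since we may multiply from left to right and sum each index of $Y$ at its last occurrence. Divide the remaining indices into rows and columns. The resulting matrix factors as $\mathbf T_1\mathbf T_2$, with the intermediate space labelled by

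- all indices common to $T_1$ and $T_2$,
- the column indices that belong only to $T_1$, and
- the row indices that belong only to $T_2$.

An entry of $\mathbf T_i$ is the corresponding value of $T_i$ if its row and column labels agree on the indices they share, and is zero otherwise. So $\mathbf T_i$ is block diagonal, and each block is a matrix of $T_i$ with some indices fixed. Both factors are therefore contractions. ∎

Fix $\eta\in(0,1)$ with $\eta2^d\ge1$. A *noise map* $e:V\to\mathcal P_d$ is a random linear map
$$e(\xi)=\sum_{i=1}^{\lfloor\eta2^d\rfloor}\lambda_i(\xi)\,1_{S_i},$$
where the linear functionals $\lambda_i$ and the affine subspaces $S_i$ of codimension $d$ are uniform and independent. Its restriction to a subspace of $V$ is again a noise map. A function $A$ is *smooth* if $A(Z)=\mathbb E_e\,A_0(Z+e)$ for some $A_0$ whose values are contractions in $\mathcal M$.

**Lemma 3.2.** *Let $A$ be a function of $Z:V\to\mathcal P_d$ whose values are contractions, and let $K\ge 1$ be an integer.*

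*(a) If $A$ is smooth, $\dim V\le c$, and $K\le2^d$, then $\|A-A^{\le K}\|_2\le e^{-\beta K}$, where $\beta=\epsilon_1\eta/(4c)$.*

*(b) If $\nu$ is even and $2\nu K<2^d$, then $\|A^{\le K}\|_\nu\le11^{2\nu K}$.*

*(c) Let $\xi_1,\dots,\xi_p\in V$ be nonzero, with $p<2^d$. Define $T(a_1,\dots,a_p)=\widehat A(\sum_i\xi_i1_{\{a_i\}})$ if the $a_i$ are distinct, and $T=0$ otherwise. Then $p^{-p}\,T$ is tame, where $0^0=1$.*

**Proof.** (a) Each summand of the noise multiplies $\chi_\gamma$ by $\Pr_S[\sum_{a\in S}\gamma(a)=0]$. If $\chi_\gamma$ has weight greater than $K$, some coordinate of $\gamma$ is at distance greater than $K/c$ from $\mathcal P_{N-d-1}$. By Theorem 2.1 the multiplier is at most $1-\epsilon_1K/(c2^{d+1})$. There are at least $\eta2^d/2$ summands, and the claim follows from Parseval's identity.

(b) Let $\Gamma=\{\gamma:|\gamma|\le\nu K\}$. Its elements define distinct characters, and $\chi_{\gamma+\gamma'}$ has weight exactly $|\gamma+\gamma'|$ for $\gamma,\gamma'\in\Gamma$. The block matrix $[\widehat A(\gamma+\gamma')]_{\gamma,\gamma'\in\Gamma}$ is a compression of multiplication by $A$, so it is a contraction.

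For $\theta\in[0,1]$, the scalar matrix $[\theta^{|\gamma+\gamma'|}]$ is positive semidefinite with unit diagonal. Hence the Schur product $[\theta^{|\gamma+\gamma'|}\widehat A(\gamma+\gamma')]$ is a contraction. It is a polynomial in $\theta$ of degree at most $2\nu K$. The sum $\mathbf A$ of its coefficients up to degree $K$ is the compression of multiplication by $A^{\le K}$, and $\|\mathbf A\|\le11^{2\nu K}$ by Proposition 2.2(a).

A product of at most $\nu$ characters of weight at most $K$ stays in $\Gamma$. So $\mathbb E|A^{\le K}|^\nu$ is the $(0,0)$ block of $(\mathbf A^*\mathbf A)^{\nu/2}$, which proves the bound.

(c) The case $p=0$ is immediate. Otherwise colour the points of $\Omega$ independently with $p$ colours, and keep only the entries of $T$ in which each $a_i$ has colour $i$. Distinct row tuples now give distinct characters, and likewise for columns. Apart from zero rows and columns, every matrix of the restricted tensor is thus a submatrix of the matrix of multiplication by $A$. So the restricted tensor is tame. Its average over colourings is $p^{-p}T$. ∎

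The third lemma bounds a trace in which one tensor depends on $v$ and the others depend on $u$. If the set $E$ below were empty, the Cauchy–Schwarz inequality would give a strategy for the game. The constraints in $E$ prevent this, since they make the product of the $u$-tensors depend on $v$.

**Lemma 3.3.** *Assume Eq. (2.1). Let $I_1,\dots,I_m\subseteq[p]$ be such that each element of $[p]$ lies in at least two of them. Let $I\subseteq[p]$ be nonempty, and let $E$ be a set of pairs from $[p]$. Let $A^u_l$ be tame tensors on $I_l$, and $F^v$ tame tensors on $I$. Then*
$$\Phi\ =\ \mathop{\mathbb E}_{(u,v)\sim\mu^k}\ \sum_{a\in\Omega^p}\ \prod_{\{i,i'\}\in E}1[\pi a_i=\pi a_{i'}]\ \ \tau\big(F^v(\pi a_I)\,A^u_1(a_{I_1})\cdots A_m^u(a_{I_m})\big)$$
*satisfies $|\Phi|\le4\exp\!\big(-\kappa k/(2\cdot512^{m^2})\big)$.*

**Proof.** For any map $\phi:\Omega\to\Omega$,
$$1[\phi(a)=\phi(a')]=\mathbb E_{z\in\Omega}\,(-1)^{\langle z,\phi(a)\rangle}(-1)^{\langle z,\phi(a')\rangle}. \tag{3.1}$$
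So a constraint of this form is an average of phases that can be absorbed into the tensors.

*Step 1: an absolute bound.* Say that an interval of $[m]$ *splits* $i$ if $i\in I_l$ for some $l$ inside the interval and for some $l$ outside it. Let $O$ be the set of indices split by a given interval. We claim that for fixed $u,v$, and any product $\Xi(a)$ of constraints of the form (3.1),
$$\sum_{a_O}\Big|\sum_{a_{[p]\setminus O}}\Xi(a)\,\tau\big(F(\pi a_I)A_1\cdots A_m\big)\Big|\ \le\ 1. \tag{3.2}$$

Write $F(b)=\mathbb E_z(-1)^{\langle z,b\rangle}X_z$, where $X_z=\sum_b(-1)^{\langle z,b\rangle}F(b)$. Then $\mathbb E_z\|X_z\|_2^2\le1$. After absorbing all phases, it suffices to prove the bound $\|X\|_2$ when there are no constraints and $F$ is replaced by a single operator $X$.

Let $R_1,R_2,R_3$ be the products of the tensors before, inside, and after the interval. In each, sum the indices that occur nowhere else. These three tensors are tame by Lemma 3.1. Let $Y$ be the set of indices outside $O$ that are shared by $R_1$ and $R_3$. We must bound
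$$\sum_{a_O}\Big|\tau\Big(\Big(\sum_{a_Y}R_3XR_1\Big)R_2\Big)\Big|.$$
Fix the indices in $O$ that belong to $R_1$. View $R_3$ as a contraction whose columns are labelled by $a_Y$ and whose rows are labelled by the rest of $a_O$. Summing over the fixed indices gives
$$\sum_{a_O}\Big\|\sum_{a_Y}R_3XR_1\Big\|_2^2\ \le\ \sum\|XR_1\|_2^2\ \le\ \|X\|_2^2,$$
where the middle sum is over the indices of $R_1$. Since $\sum_{a_O}\|R_2\|_2^2\le1$, Cauchy–Schwarz proves Eq. (3.2).

*Step 2: weakening the constraints.* Any two indices $i,i'$ are split by a common interval. Indeed, let $i$ occur at positions $l_1<l_2$ and $i'$ at $l_1'<l_2'$, with $l_2\le l_2'$. Take the interval $[l_2,m]$ if $l_1'<l_2$, and $[l_2,l_1']$ otherwise. We may therefore partition $E$ into classes $E_1,\dots,E_{m^2}$, some possibly empty, so that one interval splits all the indices that occur in a given class.

For $\theta\in[0,1]^{m^2}$, choose random sets
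$$[k]=T_0\supseteq T_1\supseteq\dots\supseteq T_{m^2},$$
where $T_t$ keeps each element of $T_{t-1}$ independently with probability $\theta_t$. Weaken each constraint in $E_t$ by ignoring the game coordinates in $T_t$. Leave the argument of $F$ unchanged. Let $\Phi(\theta)$ be the expected value of the resulting expression, so that $\Phi(0)=\Phi$.

Fix $\theta_1,\dots,\theta_{t-1}$, set the parameters after $\theta_t$ to zero, and regard $\Phi(\theta)$ as a polynomial in $\theta_t$. Given $u,v,T_1,\dots,T_{t-1}$ and $a$, the probability that the weakened constraints in $E_t$ hold is either zero or a power of $\theta_t$. It depends on $a$ only through the indices split by the interval for $E_t$. By Eq. (3.2), the coefficients of the polynomial have absolute sum at most 1.

We apply Proposition 2.2(b) for $t=1,\dots,m^2$ in turn. This yields $\theta$ with all $\theta_t\ge1/256$ and
$$|\Phi|/4\ \le\ \big(|\Phi(\theta)|/4\big)^{2^{-m^2}}. \tag{3.3}$$

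*Step 3: extracting a strategy.* Fix the sets $T_t$, put $T=T_{m^2}$, and fix the questions outside $T$. The weakened constraints do not depend on the questions in $T$. By Eq. (3.1), we may remove them by absorbing phases into the tensors $A_l^u$, which still do not depend on $v_T$. Let $\Psi$ be the resulting expression for one choice of phases.

Let $l$ be the first position with $I_l\cap I\neq\emptyset$. Put $I'=I\cap I_l$ and $I''=I\setminus I'$. Let $O$ be the set of indices split by $[1,l]$. Then $I'\subseteq O$, and the indices in $I''$ occur only after position $l$. Define

- $R(a_O)$ as $A_1\cdots A_l$, summed over its other indices, and
- $L(a_O,b)$ as $A_{l+1}\cdots A_m$, summed over its other indices subject to $\pi a_{I''}=b$.

The Fourier transform of $L$ in $b$ replaces this condition by phases. Hence $\sum_{a_O,b}\|L(a_O,b)\|_2^2\le1$, by Parseval's identity and Lemma 3.1.

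Fix $i\in I'$ and define
$$M^u_a=\sum_{a_O:\,a_i=a}R(a_O)R(a_O)^*,\qquad M'^{\,v}_b=\sum_{b_I:\,b_i=b}F^v(b_I)^*F^v(b_I).$$
By tameness, each family sums to at most 1 and can be completed to a measurement. Cauchy–Schwarz gives
$$|\Psi|^2\ \le\ \mathbb E\sum_{a_O,b}\big\|F^v(\pi a_{I'},b)\,R(a_O)\big\|_2^2\ \le\ \mathbb E\sum_{a\in\Omega}\tau\big(M'^{\,v}_{\pi a}M^u_a\big)\ \le\ e^{-2\kappa|T|}.$$
The last step holds because these measurements, read on the coordinates in $T$, form a strategy for $G^{|T|}$.

Each coordinate lies in $T$ independently with probability at least $256^{-m^2}$, and $1-e^{-\kappa}\ge\kappa/2$. So $|\Phi(\theta)|\le\exp(-\kappa k/(2\cdot256^{m^2}))$. Eq. (3.3) completes the proof. ∎

### 3.2 The function and its complexity

Given $\mathsf M$ and $c$, let $G$ be the game from Proposition 2.4. We take $\epsilon_1$ and $\kappa$ to be rational, and set
$$D=2^{c-1},\quad \eta=\frac1{10cD},\quad\beta=\frac{\epsilon_1\eta}{4c},\quad\nu=4c,\quad\Lambda=\Big\lceil\frac{10(\nu+D)}\beta\Big\rceil,\quad K=2\Lambda^{2c+1}.$$
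Let $d$ be the least integer with $2^d>2\nu K$, and let
$$k=\big\lceil 2\cdot512^{4c^2}(10K^2+D+3)/\kappa\big\rceil .$$
Then $d=O(c^2)$, $k=2^{O(c^2)}$, $\eta2^d\ge1$, and $sd<N$.

Let $J=\{j\in\mathbb F_2^c:j_1=1\}$, a set of size $D$. Call a function $\Omega\to\mathbb F_2$ *sparse* if, for every value of the game coordinates, it is nonzero for at most a fraction $1/(10D)$ of the strings $r$.

**The function $f=f_{\mathsf M,c}$.** Alice's input consists, for each $t\in J$, of a question tuple $u_t$ and a linear map $Z_t:\mathbb F_2^c\to\mathcal P_{sd}$. Bob's input consists of an element $j\in J$, a question tuple $v$, a polynomial $g\in\mathcal P_d$, and, for each $t\ne j$, a question tuple $u_t'$ and a polynomial $g_t\in\mathcal P_{sd}$. The value of $f$ is $b\in\mathbb F_2$ if

1. $u'_t=u_t$ and $g_t+Z_t(j)$ is sparse, for every $t\ne j$; and
2. $(u_j,v)$ is in the support of $\mu^k$, and $g\circ\pi_{u_jv}+Z_j(j)+b$ is sparse.

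At most one $b$ qualifies. If none does, $f$ is undefined. Since $\dim\mathcal P_{sd}\le(N+1)^{sd}$, the inputs have length at most $2^{\mathrm{poly}(|\mathsf M|)c^4}$.

**Proof of Theorem 1.2(i).** The parties share a uniform string $r$ and play the perfect strategy on all $Dk$ copies of $G$. Alice obtains points $a_t\in\Omega$, consisting of her answers to $u_t$ followed by $r$. Bob obtains $a_t$ for $t\ne j$, and $\pi_{u_jv}(a_j)$. Alice sends the linear functional
$$\xi\mapsto\sum_{t\in J}Z_t(\xi)(a_t),$$
which takes $c$ bits. Bob evaluates it at $j$ and adds $g(\pi_{u_jv}a_j)+\sum_{t\ne j}g_t(a_t)$. The result is $b$ plus the values of $D$ sparse functions at the points $a_t$. As $r$ is independent of the answers, all these values vanish with probability at least $9/10$. ∎

The lower bound rests on the following estimate.

**Theorem 3.4.** *Assume Eq. (2.1). Let $j\in J$, and let $V_1,\dots,V_m$, with $m\le2c$, be subspaces of $\mathbb F_2^c$ that do not contain $j$. Choose $(u,v)\sim\mu^k$, a uniform $h\in\mathcal P_d$, and a uniform linear map $Z:\mathbb F_2^c\to\mathcal P_{sd}$ subject to $Z(j)=h\circ\pi_{uv}$.*

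*Let $F^v$ be smooth functions of $h$ with $F^v(h+1)=-F^v(h)$, and let $A_l^u$ be smooth functions of $Z|_{V_l}$. Then*
$$\big|\mathbb E\,\tau(F^vA_1^u\cdots A_m^u)\big|\le2^{-D}.$$

**Proof.** *Truncation.* Since $j\notin V_l$, the map $Z|_{V_l}$ is uniform given $u,v$. So Lemma 3.2 applies to each factor. Put $A_0=F$ and $K_l=\Lambda^{l+1}$, so that $\sum_{l=0}^mK_l\le K$.

Replace $A_l$ by $A_l^{\le K_l}$ for $l=0,\dots,m$ in turn. At step $l$, the factors to the right are contractions, and there are $l\le\nu/2$ truncated factors to the left. By Hölder's inequality and Lemma 3.2(a),(b), the expectation changes by at most
$$e^{-\beta K_l}\prod_{i<l}11^{2\nu K_i}\ \le\ \exp\big((10\nu-\beta\Lambda)\Lambda^l\big)\ \le\ e^{-10D}.$$
The total change is at most $2^{-D-1}$.

*The surviving terms.* Expand the truncated factors. A term is given by a set $S\subseteq\Omega$ with $|S|\le K_0$ and maps $\gamma_l:\Omega\to V_l$ with $|\gamma_l|\le K_l$. We may assume that $S\neq\emptyset$, because $F$ has mean zero. Put $\gamma=\sum_l\gamma_l$.

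Extend $j$ to a basis of $\mathbb F_2^c$. The values of $Z$ on the other basis vectors are uniform, and independent of each other and of $h$. All supports together have size at most $K<2^d$. So, given $u,v$, the expectation of $\chi_S(h)\chi_\gamma(Z)$ is 1 if

- $\gamma$ takes values in $\{0,j\}$, and
- $S$ is the set of points with an odd number of $\pi$-preimages in the support of $\gamma$,

and it is 0 otherwise. In a surviving term, a point in the support of one $\gamma_l$ must be in the support of another, since $V_l\cap\{0,j\}=\{0\}$.

*Reduction to Lemma 3.3.* List the union of the supports of the $\gamma_l$ as $a_1,\dots,a_p$, giving each ordering weight $1/p!$. The *shape* of the term consists of $p$ and the vectors $\gamma_l(a_i)$. It determines the sets $I_l=\{i:\gamma_l(a_i)\ne0\}$, and each $i$ lies in at least two of them.

Group the indices $i$ with $\gamma(a_i)=j$ according to the value of $\pi a_i$. Let $I$ consist of the least index in each group of odd size. Then $S=\{\pi a_i:i\in I\}$, and $I\ne\emptyset$.

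Fix the shape and $I$. By Lemma 3.2(c), the Fourier coefficients form tensors $F^v(\pi a_I)$ and $A^u_l(a_{I_l})$ that become tame after division by factors whose product is at most $K^K$. We must sum over those $a\in\Omega^p$ that have distinct entries and produce the given set $I$. This condition is a Boolean function of the at most $K^2$ indicators $1[a_i=a_{i'}]$ and $1[\pi a_i=\pi a_{i'}]$. Expand it as a multilinear polynomial in these indicators. The coefficients have absolute sum at most $3^{K^2}$.

By Eq. (3.1), the indicators $1[a_i=a_{i'}]$ can be absorbed as phases that do not depend on the questions. Each monomial then contributes an average of expressions to which Lemma 3.3 applies.

There are at most $K2^{2c^2K}$ shapes and $2^K$ sets $I$. Since $K\ge c^2$, the total weight is at most
$$K2^{2c^2K}\cdot2^K\cdot K^K\cdot3^{K^2}\le2^{10K^2}.$$
By the choice of $k$, the truncated expectation has absolute value at most $2^{10K^2}\cdot4e^{-(10K^2+D+3)}\le2^{-D-1}$. ∎

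**Proof of Theorem 1.2(ii).** Suppose that $\mathsf M$ does not halt and that $f$ has a protocol with $q$ qubits. Apply Proposition 2.3 with $\delta=1/(16D^2)$.

*The inputs.* Independently for each $t\in J$, choose $(u_t,v_t)\sim\mu^k$, a uniform $h_t\in\mathcal P_d$, and a uniform $Z_t$ subject to $Z_t(t)=h_t\circ\pi_{u_tv_t}$. This defines Alice's input $x$.

Order $J$ lexicographically. A *node* is a subset of $J$ obtained by fixing a nonempty prefix. The nodes form a binary tree, and each $j$ lies in $c$ of them. To each node $C$ attach independent noise maps $e_{t,C}:\mathbb F_2^c\to\mathcal P_{sd}$, one for each $t\in J$. To each leaf $\{j\}$ also attach $e'_j\in\mathcal P_d$, the value at 1 of an independent noise map on $\mathbb F_2$.

For $j\in J$ and $b\in\mathbb F_2$, let $y_{j,b}$ be the input for Bob with index $j$ and
$$v=v_j,\qquad g=h_j+e'_j+b,\qquad u'_t=u_t,\qquad g_t=Z_t(j)+\sum_{C\ni j}e_{t,C}(j)\quad(t\neq j).$$

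Call an affine subspace *good* if its defining linear forms remain independent when restricted to the variables $r$. A good subspace has the same density for every value of the game coordinates. The noise involves at most $3D^22^{sd}$ subspaces, and each fails to be good with probability at most $2^{sd-sk}$. So all are good with probability at least $3/4$. In that case $f(x,y_{j,b})=b$ for all $j$ and $b$, because $c\eta=1/(10D)$.

*A product of large norm.* Put
$$P_j=\tfrac12\big(B_{y_{j,0},0}+B_{y_{j,1},1}\big),$$
so that $0\le P_j\le1$. For a node $C$, let $A_C$ be the ordered product $\prod_{j\in C}P_j$, averaged over the noise attached to $C$ and its descendants.

If all subspaces are good, then $\tau(\rho_x(1-P_j)^2)\le\delta$ for every $j$. Telescoping the product gives
$$\mathrm{Re}\,\tau\Big(\rho_x\prod_{j\in J}P_j\Big)\ge1-D\sqrt\delta=\tfrac34.$$
This quantity is always at least $-1$, and $x$ is independent of the noise. Hence $\mathrm{Re}\,\mathbb E\,\tau(\rho_xA_J)\ge1/4$, and by Cauchy–Schwarz,
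$$\|A_J\|_2^2\cdot\max_x\|\rho_x\|\ \ge\ 1/16. \tag{3.4}$$

*The norm is small.* The predecessors of $j\in J$ form a disjoint union of maximal nodes $C_1,\dots,C_\ell$, listed in order, with $\ell<c$. Put $W_j=A_{C_1}\cdots A_{C_\ell}$. For the first element of $J$ this is the identity.

Let $W_j^+$ be the corresponding operator for the successor of $j$, or $A_J$ if $j$ is last. It is obtained from $W_jP_j$ by averaging over further noise. By Jensen's inequality and $P_j^2\le P_j$,
$$\|W_j^+\|_2^2\ \le\ \|W_jP_j\|_2^2\ \le\ \tfrac12\|W_j\|_2^2+\tfrac12\,\mathbb E\,\tau\big((2P_j-1)W_j^*W_j\big). \tag{3.5}$$

To bound the last term, fix $(u_t,v_t,h_t,Z_t)$ for all $t\ne j$. Also fix all the noise that has not been averaged in $W_j$, except for $e_j'$. The operator
$$2P_j-1=B_{y_{j,0},0}-B_{y_{j,1},0},$$
averaged over $e'_j$, is now a smooth function $F^{v_j}(h_j)$ that changes sign when 1 is added to $h_j$.

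For $i\ne j$, the input $y_{i,b}$ involves instance $j$ only through $u_j$ and a noisy copy of $Z_j(i)$. So $A_{C_l}$ depends only on $u_j$ and on the restriction of $Z_j$ to the span of $C_l$. It is smooth, and so is its adjoint, because it is averaged over $e_{j,C_l}$. Finally, $C_l$ is an affine subspace of the hyperplane $J$, so its span meets $J$ exactly in $C_l$ and does not contain $j$.

Theorem 3.4, with $m=2\ell$, now bounds the expectation in Eq. (3.5) by $2^{-D}$. Iterating over the $D$ elements of $J$ gives $\|A_J\|_2^2\le2\cdot2^{-D}$.

By Eq. (3.4), $\max_x\log\|\rho_x\|\ge D-5$. Proposition 2.3 bounds the same quantity by $O((q+1)c)$. Hence $q\ge\alpha2^c/c$ for all $c\ge c_0$, with universal constants $\alpha$ and $c_0$. We take $\alpha$ to be rational. ∎

### 3.3 Application to entanglement cost

We pass from undecidability to explicit functions by self-reference, in the manner of Ref. [15].

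**Proof of Theorem 1.1.** Given a table $f$ and integers $q,e$, it is decidable whether $f$ has a one-way protocol with shared randomness, $q$ qubits of communication, and entanglement cost at most $e$. Indeed, all the dimensions are bounded, and so is the number of protocols needed in the mixture. The question is therefore a sentence in the first-order theory of the reals.

By Kleene's recursion theorem there are machines $\mathsf M_c$, with descriptions of length $O(\log c)$ that are computable from $c$, which behave as follows. The machine $\mathsf M_c$ computes $f_c=f_{\mathsf M_c,c}$. It then decides whether $f_c$ has a protocol with shared randomness, fewer than $\alpha2^c/c$ qubits of communication, and entanglement cost at most $\mathcal E(2^{c^5})$. It halts if there is no such protocol, and runs forever if there is one.

If $\mathsf M_c$ ran forever, such a protocol would exist, contrary to Theorem 1.2(ii). So $\mathsf M_c$ halts. This gives (ii), and Theorem 1.2(i) gives (i). The input length of $f_c$ is at most $2^{c^4\,\mathrm{polylog}\,c}$. For large $c$ we pad the inputs to length $2^{c^5}$. ∎

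We return to the task studied in Ref. [4]. In visible compression of an ensemble $(p_x,\omega_x)$, Alice receives $x$ with probability $p_x$ and sends one message, and Bob outputs a state $\widetilde\omega_x$. The average error is $\sum_xp_x\|\omega_x-\widetilde\omega_x\|_{\mathrm{tr}}$.

**Corollary 3.5.** *Let $\mathcal E$ be computable, let $c$ be sufficiently large, and put $n=2^{c^5}$. There is an ensemble of at most $2^n$ finite-dimensional states that can be compressed without error to $c$ classical bits with shared entanglement. Every one-way protocol that compresses it with average error at most $2/5$ and entanglement cost at most $\mathcal E(n)$ sends at least $\alpha2^c/c$ qubits.*

**Proof.** Let $\omega_x$ be the joint state of the message and Bob's share in the protocol of Theorem 1.1(i). That protocol prepares $\omega_x$ exactly.

The compression protocols with entanglement cost at most $\mathcal E(n)$ and fewer than $\alpha2^c/c$ qubits form a compact set. Suppose that for every distribution $p$, one of them has average error at most $2/5$. By the minimax theorem, some mixture of them has expected error at most $2/5$ for every $x$. Applying Bob's original measurement to its output computes the function with error at most $1/10+1/5<1/3$. This contradicts Theorem 1.1(ii), so some $p$ has the required property. ∎

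In a *commuting-operator* one-way protocol, Alice's measurement $\{M^x_z\}$ produces the classical message $z$, and Bob's measurement $\{B^{y,z}_b\}$ produces the output. They act on a common, possibly infinite-dimensional, Hilbert space, and Alice's operators commute with Bob's.

**Corollary 3.6.** *For every sufficiently large $c$ there is a partial Boolean function on inputs of length $2^{c^5}$ that has a commuting-operator one-way protocol with $c$ bits and error at most $1/10$, while every one-way protocol for it with finite-dimensional entanglement sends at least $\alpha2^c/c$ qubits.*

**Proof.** For fixed question and answer sets, the commuting-operator correlations are the intersection of a computable decreasing sequence of compact semialgebraic sets [17]. Correctness of a protocol is a finite system of non-strict linear inequalities on its correlation. By compactness, if a function has no commuting-operator protocol with $c$ bits and error at most $1/10$, this is detected at a finite stage of the sequence.

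Use the recursion theorem to obtain a machine $\mathsf M_c$ that runs this procedure on $f_{\mathsf M_c,c}$ and halts upon detection. If it halted, Theorem 1.2(i) would supply a protocol of the kind just excluded. So it does not halt, and the commuting-operator protocol exists. Theorem 1.2(ii) gives the lower bound. We pad the inputs as before. ∎

## 4 Concluding remarks

For partial Boolean functions, the one-way communication cost with any prescribed computable amount of entanglement can be exponentially larger than the cost with unrestricted entanglement.

Ref. [4] points out that the Schmidt rank is a coarse measure of entanglement. Our conclusion does not depend on this choice. A pure state with entanglement entropy at most $S$, where $S\ge1$, has weight at most $1/200$ on squared Schmidt coefficients below $2^{-200S}$. Removing them changes any probability by less than $1/12$. So Theorem 1.1 also holds with entanglement entropy as the cost, for protocols with error at most $1/4$.

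Three questions are not settled by our argument. The first is whether the theorem holds for total functions, since our protocol relies on the promise that the noise is sparse. The second is whether it holds against interactive protocols, since our lower bound relies on Alice not knowing $j$. The third is whether the input length can be reduced to $2^{O(c)}$, which would give a gap of $O(\log n)$ against $n^{\Omega(1)}$.

## A Proofs of some claims

**Proof of Proposition 2.3.** Let $\omega_x$ be Bob's state after he receives the message, and let $\sigma_B$ be his share of the initial state. Put $\sigma=2^{-q}1\otimes\sigma_B$. The marginal of $\omega_x$ on his share is $\sigma_B$, so $\omega_x\le4^q\sigma$. We restrict all operators to the support of $\sigma$.

Fix $x$ and write $\omega=\omega_x$. Let $Q_\lambda$ and $P_{\lambda'}$ be the spectral projections of $\omega$ and $\sigma$. Draw a pair of positive eigenvalues $(\lambda,\lambda')$ with probability $\lambda\,\mathrm{Tr}(Q_\lambda P_{\lambda'})$. Then
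$$\mathbb E[\lambda/\lambda']=\mathrm{Tr}(\omega^2\sigma^{-1})\le4^q,\qquad\mathbb E[\lambda'/\lambda]\le1 .$$
By Jensen's inequality, $\mathbb E|\log(\lambda/\lambda')|\le2q+1$.

Put $w=900(2q+2)$, and choose an offset $o$ uniformly from $\{0,\dots,w-1\}$. Assign each $\lambda>0$ to the window $\lfloor(o+\log\lambda)/w\rfloor$. The numbers $\lambda$ and $\lambda'$ fall in different windows with probability at most $(2q+2)/w=1/900$.

Let $X$ be the sum of $Q_\lambda\omega^{1/2}P_{\lambda'}$ over pairs in the same window. In the Frobenius norm,
$$\mathbb E_o\|\omega^{1/2}-X\|_{\mathrm F}^2\le1/900,\qquad\|\omega-X^*X\|_{\mathrm{tr}}\le2\|\omega^{1/2}-X\|_{\mathrm F}.$$
The operator $X^*X$ is block diagonal with respect to the windows of $\sigma$. So deleting the off-diagonal blocks of $\omega$ changes it by at most $4/30$ in trace norm, on average over $o$. After this deletion, the protocol has error at most $1/3+1/15=2/5$.

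Let $\mathcal M$ be the direct sum of the matrix algebras of all the blocks, over all offsets. Compress Bob's measurements to these blocks. Let $\omega'_x$ and $\sigma'$ be the block-diagonal states, with each offset given weight $1/w$. Let $\sigma''$ be obtained from $\sigma'$ by replacing each block with the scalar matrix of the same trace. Then
$$\omega'_x\le4^q\sigma'\le4^q2^w\sigma''.$$
Define $\tau=\mathrm{Tr}(\sigma''\,\cdot)$ and $\rho_x=(\sigma'')^{-1}\omega'_x$. This gives error at most $2/5$ and $\log\|\rho_x\|=O(q+1)$. Taking $O(\log(1/\delta))$ tensor copies and a majority vote proves the proposition. ∎

**Proof of Proposition 2.4.** Ref. [15, Section 12] computes from $\mathsf M$ a game $G_0$ with questions and answers of length $\mathrm{poly}(|\mathsf M|)$. If $\mathsf M$ does not halt, then $\mathrm{val}^*(G_0)\le1/2$. If it halts, $G_0$ has a finite-dimensional projective strategy of value 1 with two further properties.

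- Each measurement gives equal outcomes when applied to the two halves of the shared state.
- The measurements for two questions that are asked together commute when applied to the same half.

If some question pair of $G_0$ has no accepted answers, then $\mathsf M$ does not halt. In this case we replace $G_0$ by the game in which Alice must guess a uniform bit given to Bob, which has value $1/2$.

We use the standard oracularization. In $G$, Alice receives a question pair $(x,y)$ of $G_0$ and returns an accepted answer pair. We encode her answers by a surjection from $\mathbb F_2^s$ onto the accepted pairs. Bob receives $(1,x)$ or $(2,y)$, each with probability $1/2$, and must return the corresponding component of her answer. The two properties above make $G$ perfect if $\mathsf M$ halts.

Now suppose that $\mathsf M$ does not halt. Consider a strategy for $G$ with state $\psi$ that loses with probability $\epsilon$. We may assume that it is projective. Let $\epsilon'$ and $\epsilon''$ be its losing probabilities given Bob's two types of question, so that $\epsilon'+\epsilon''=2\epsilon$.

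Let $P^{xy}_a$ be Alice's measurement of the first component, and let $Q^x_a$ be Bob's measurement on $(1,x)$. Then $\mathbb E\sum_a\|(P^{xy}_a-Q^x_a)\psi\|^2=2\epsilon'$. If $y'$ is an independent sample of $y$ given $x$, it follows that
$$\mathbb E\sum_a\big\|(P^{xy'}_a-P^{xy}_a)\psi\big\|^2\le8\epsilon' .$$

To play $G_0$, Alice samples $y'$ and measures $P^{xy'}$, while Bob uses his measurement for $(2,y)$. With $P^{xy}$ in place of $P^{xy'}$ they would lose with probability at most $\epsilon''$. So they lose with probability at most $2\epsilon''+16\epsilon'\le32\epsilon$. Hence $\mathrm{val}^*(G)\le63/64$.

By Ref. [10, Theorem 1], there are universal constants $c_1,c_2>0$ such that every projection game satisfies
$$\mathrm{val}^*(G^t)\le\big(1-c_1(1-\mathrm{val}^*(G))^{c_2}\big)^{t/2}.$$
This gives Eq. (2.1) with a universal $\kappa$. ∎
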